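\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nik}{\cN_i^\kappa}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\nm}[1]{\lVert #1\rVert_\mu}
\newcommand{\PE}{\texttt{PolicyEvaluation}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sm}{softmax}

\title{A Short Proof of the Global Convergence of\\ Localized Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

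\begin{abstract}
We revisit the theorem of Zhang, Qu, Xu, Lin, Chen and Wierman that Localized Policy Iteration (LPI) finds a nearly optimal policy for a network of cooperating agents, each of which sees only $\kappa$ hops. We give a self-contained proof in four short lemmas. It rests on one estimate, for the effect of altering a single agent, which yields both the spatial decay of the iterates and the cost of truncation. The printed theorem needs two corrections, both serving only to make its evaluation subroutine applicable, and we show by counterexamples that neither can be omitted. Under the printed hypotheses on the model, a separate argument proves the same bound on every run with accurate evaluations. That argument also shows that the optimality gap of $\kappa$-hop policies is exponentially small in $\kappa$.
\end{abstract}

\section{Introduction}

In networked multi-agent reinforcement learning (MARL), agents occupy the nodes of a graph, and each agent's state evolves under the influence of its neighbors. A policy that reads the whole network is exponentially large, so scalable methods let each agent look only a few hops away \cite{QWL,QLWL}. Zhang, Qu, Xu, Lin, Chen and Wierman \cite{Z} studied the price of this restriction when interactions are weak and entropy regularization is strong. Their main theorem says that Localized Policy Iteration (LPI) approaches the best centralized policy geometrically fast, up to an error that is polynomially small in the radius $\kappa$.

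Their proof passes through an idealized centralized algorithm. It shows that this algorithm preserves spatial decay, proves that its inner loop converges, repeats the decay analysis for LPI, and then tracks the difference between the two inner loops. More than a dozen lemmas are involved. This suggests a question.
\begin{center}
\textit{Can LPI be analyzed directly, one update at a time?}
\end{center}
We show that it can. Numbered results of \cite{Z} are cited from its arXiv version.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A Short Convergence Proof.} Theorem~\ref{thm:main} gives the bound of \cite[Theorem 2]{Z} for the same algorithm, with the same exponent, constants, and ranges of discount and regularization. Section~\ref{sec:proof} contains the whole proof and does not use the appendices.
\item \textbf{Two Necessary Corrections.} As printed, the theorem lets LPI hand its evaluation subroutine a policy about which the subroutine promises nothing, and the conclusion can then fail (Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} repairs this, and Theorem~\ref{thm:rows} shows that nothing else can go wrong.
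\item \textbf{An Exponentially Small Gap.} Theorem~\ref{thm:gap} implies the other main result, \cite[Theorem 1]{Z}, exactly as printed. It also gives the exponential rate asked for in the conclusion of \cite{Z}.
\end{itemize}

The simplification comes from treating two operations as one: changing an agent's state, and deleting that agent from another agent's view. Lemma~\ref{lem:key} bounds both. Applied once, it shows that an update preserves decay. Applied to each distant agent in turn, it shows that the update is almost an untruncated one. We therefore need no centralized algorithm, second-order interaction matrices, multi-step Markov chain estimates or performance difference lemma.

\subsection{Related Literature}

The model, the algorithm, the weighted norm and the idea of an invariant class of decaying policies are due to \cite{Z}. So is the device of bounding a mixed difference by the smaller of two first differences \cite[Lemma 16]{Z}. Coordinatewise oscillations go back to Dobrushin \cite{Dob} and were used for networked MARL by Qu et al.\ \cite{QLWL}. Chakraborty et al.\ \cite{CRMC} combine one-step oscillation bounds with the Lipschitz property of softmax, as we do, to obtain locality for a given policy and a one-step improvement guarantee. The end of Lemma~\ref{lem:value} is the standard analysis of approximate policy iteration \cite{BT}. Global guarantees for other algorithms appear in \cite{AR}, where decay of the policies is assumed, and in \cite{ZMSW}, for average reward and policies that read one local state. We know of no proof of the LPI theorem other than the original.

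Appendix~\ref{app:rows} borrows a principle from statistical physics: a bounded analytic function whose Taylor coefficients are local has exponentially decaying dependence \cite{LP,Gam,Reg}.

\section{Model \& Preliminaries}

\subsection{The Networked Decision Process}

The agents $\cN=\{1,\dots,n\}$ are the nodes of an undirected graph. Write $\nik$ for the ball of radius $\kappa$ about $i$, and $f(\kappa)=\max_i|\nik|$. Agent $i$ has finite state and action sets $\cS_i,\cA_i$ and a reward $r_i(s_i,a_i)\in[0,\bar r]$. We assume $A_{\max}=\max_i|\cA_i|\ge2$, since otherwise there is only one policy. Transitions factor as
\[
P(s'\mid s,a)=\prod_iP_i(s_i'\mid s_{\cN_i^1},a_i),
\]
and we put $(Pg)(s,a)=\sum_{s'}P(s'\mid s,a)g(s')$. A policy $\zeta$ draws the actions independently from distributions $\zeta_i(s)$. It is \emph{$\kappa$-hop} if each $\zeta_i(s)$ depends only on $s_{\nik}$.

Fix a discount $\gamma\in(0,1)$ and a weight $\tau>0$, and let $H$ denote entropy. The local value and $Q$-functions of $\zeta$ solve
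\begin{equation}\label{eq:bellman}
Q_i^\zeta=r_i+\gamma PV_i^\zeta,\qquad
V_i^\zeta(s)=\E_{a\sim\zeta(s)}Q_i^\zeta(s,a)+n\tau H(\zeta_i(s)).
\end{equation}
Their averages over $i$ are $Q^\zeta$ and $V^\zeta$. The objective $J(\zeta)$ is the mean of $V^\zeta$ under a fixed initial distribution. With $r=\frac1n\sum_ir_i$, define
\[
\cT^\zeta V(s)=\E_{a\sim\zeta(s)}(r+\gamma PV)(s,a)+\tau\sum_iH(\zeta_i(s)),\qquad \cT V=\max_\zeta\cT^\zeta V.
\]
As usual in dynamic programming, $\cT$ is a $\gamma$-contraction in the sup norm. Its fixed point $V^*$ is the value of an optimal policy $\zeta^*$ and dominates every $V^\zeta$.

\subsection{Spatial Decay}

Let $D_l(g)$ be the largest change in a function $g$ when only agent $l$'s state and action change. For a distribution-valued function, change is measured in total variation. The interaction matrices of the dynamics, of a policy, and of a family $(Q_i)$ are
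\[
C_{il}=D_l(P_i),\qquad Z^\zeta_{il}=D_l(\zeta_i),\qquad Z^Q_{il}=D_l(Q_i).
\]
Let $c=\max_i\sum_lC_{il}$. For $\mu>0$ and a nonnegative matrix $X$, put
\[
w_{il}=(1+\dist(i,l))^\mu,\qquad
\nm X=\max\Big\{\max_i\sum_lw_{il}X_{il},\ \max_l\sum_iw_{il}X_{il}\Big\}.
\]
The property called $(\nu,\mu)$-decay in \cite{Z} is $\nm X\le\nu$.\footnote{For a disconnected graph, read $0\cdot\infty=0$. A policy of finite norm then ignores other components, so its local $Q$-functions do too, and they have finite norm.} The triangle inequality gives
\begin{equation}\label{eq:w}
w_{il}\le w_{ij}w_{jl},\qquad w_{il}\le2^\mu\max(w_{ji},w_{jl}).
\end{equation}
By the first of these, $\nm\cdot$ is submultiplicative. For a real vector, let $\osc x=\max x-\min x$. A policy is \emph{$\sigma$-regular} if $\osc\log\zeta_i(s)\le\sigma$ for all $i,s$.

\subsection{Three Standard Inequalities}

We use the following, where $q,q'$ are product distributions in \eqref{eq:prod} and $q>0$ in \eqref{eq:ent}:
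\begin{align}
|\E_qg-\E_{q'}g|&\le\textstyle\sum_kD_k(g)\,\TV(q_k,q_k'),\label{eq:prod}\\
H(q')-H(q)&\le\osc(\log q)\,\TV(q,q'),\label{eq:ent}\\
\TV(\sm x,\sm y)&\le\tfrac14\osc(x-y).\label{eq:sm}
\end{align}
For \eqref{eq:prod}, couple each coordinate optimally. For \eqref{eq:ent}, use $H(q')\le-\E_{q'}\log q$. For \eqref{eq:sm}, the derivative of $q=\sm x$ in direction $v$ has entries $q(a)(v(a)-\E_qv)$. Its $\ell_1$ norm is therefore at most $\sqrt{\mathrm{Var}_q\,v}\le\frac12\osc v$.

\section{The Algorithm}

We recall LPI with the step size $1/\tau$ prescribed by \cite[Theorem 2]{Z}. Fix positive integers $\kappa,\beta$, a default state $s^\circ$ and a default action $a^\circ$. Let $s^{(i)}$ agree with $s$ on $\nik$ and with $s^\circ$ elsewhere. The initial policy $\zeta^0$ is uniform, and each round $m=0,\dots,M-1$ has two steps.

\textbf{Policy evaluation.} From a fresh trajectory of length $T$, a subroutine \PE\ returns estimates $\hat Q_j$ of $Q_j^{\zeta^m}$. Each $\hat Q_j$ depends only on the agents in $\cN_j^\beta$.

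\textbf{Policy improvement.} Starting from the uniform policy, apply $p_{\max}+1$ times the update $\pi\mapsto\pi'$ given by
\begin{equation}\label{eq:update}
\pi_i'(a_i\mid s)\propto\exp\Big(\frac1{n\tau}\sum_{j\in\nik}\E\,\hat Q_j(s^{(i)},a)\Big).
\end{equation}
In the expectation, $a_k\sim\pi_k(s^{(i)})$ for $k\in\nik\setminus\{i\}$, and $a_k=a_k^\circ$ for $k\notin\nik$. The result is the $\kappa$-hop policy $\zeta^{m+1}$.

\begin{definition}[{\cite[Definition 7]{Z}}]\label{def:exact}
Given a constant $c_{pe}$, an evaluation of $\zeta$ is \emph{accurate} if
\[
\max_j\|\hat Q_j-Q_j^\zeta\|_\infty\le\epsilon:=c_{pe}/(\beta+1)^\mu.
\]
The subroutine is \emph{$(\sigma,\nu,\mu)$-exact} if for each $\delta\in(0,1)$ there are $c_{pe}(\delta)$ and thresholds $T_{eval}(\delta,\beta)$ with the following property. For every $\beta$, every $T\ge T_{eval}(\delta,\beta)$, and every $\sigma$-regular $\zeta$ with $\nm{Z^{Q^\zeta}}\le\nu$, the evaluation is accurate with probability at least $1-\delta$.
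\end{definition}

\section{Convergence Analysis}

\subsection{The Main Theorem}

Put
\[
\nu'=\frac{4-3\gamma}{4-5\gamma}\,\bar r,\qquad
\Gamma=\frac{4+c_{pe}/(2^\mu\nu')}{(\kappa/2+1)^\mu}.
\]
The next assumption collects the parameter choices of \cite[Theorem 2]{Z}, where $\mu$ is taken to be the largest admissible exponent.

\begin{assumption}\label{as}
We have $\gamma<0.8$, $\mu>0$, $2^\mu c\le\frac12$, $\tau\ge40eA_{\max}^22^\mu\nu'$, and
\[
\beta+1\ge\frac{\kappa+1}2\Big(\frac{2f(\kappa)c_{pe}}{\nu'}\Big)^{1/\mu},\qquad p_{\max}\ge-\log_2\frac\Gamma3 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\nu=\max\{\nu',\bar r/(1-0.51\gamma)\}$ and $\sigma=2\nu/(n\tau)$, and let the subroutine be $(\sigma,\nu,\mu)$-exact. Suppose that Assumption~\ref{as} holds with $c_{pe}=c_{pe}(\delta/M)$, that $T\ge T_{eval}(\delta/M,\beta)$, and that $\nm C\le\frac12$. Then, with probability at least $1-\delta$,
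\begin{equation}\label{eq:main}
J(\zeta^*)-J(\zeta^M)\le\gamma^M\|V^{\zeta^0}-V^*\|_\infty+\frac{3\nu'\,\Gamma}{(1-\gamma)^2}.
\end{equation}
\end{theorem}

\subsection{Comparison with the Printed Statements}

Inequality \eqref{eq:main} is exactly the conclusion of \cite[Theorem 2]{Z}. The hypotheses differ in two places, both traceable to the proof of \cite[Lemma 9]{Z}.

\textbf{Column sums.} That proof also uses $\nm C\le\frac12$, but infers it from the bound on the row sums of $C$. The inference is valid when the column sums are at most $c$ as well, for example when $C$ is symmetric. It fails in general.

\textbf{Very small discounts.} We have $\nu=\nu'$ for $\gamma\ge0.03$, and $\nu\le1.001\nu'$ always. Both follow from $\bar r/\nu'=1-2\gamma/(4-3\gamma)$. The adjustment accounts for the direct dependence of $r_i$ on $s_i$, which that proof omits when it bounds the oscillations of $V_i^\zeta$.

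\begin{proposition}\label{prop:counter}
Theorem~\ref{thm:main} becomes false if $\nm C\le\frac12$ is dropped. It also becomes false if $\nu$ is replaced by $\nu'$ for all $\gamma$.
\end{proposition}

The examples are in Appendix~\ref{app:counter}. The corrections are needed only to invoke Definition~\ref{def:exact}, as the next two results show. Both are proved in Appendix~\ref{app:rows}.

\begin{theorem}\label{thm:rows}
Under Assumption~\ref{as} alone, \eqref{eq:main} holds on every run whose $M$ evaluations are accurate.
\end{theorem}

\begin{theorem}\label{thm:gap}
If $\gamma<0.8$, $c<\frac12$ and $\tau\ge65\bar r$, then some $\kappa$-hop policy $\zeta$ satisfies
\[
J(\zeta^*)-J(\zeta)\le\frac{\nu'}{1-\gamma}\,(2c)^{\lfloor\kappa/2\rfloor+1}.
\]
\end{theorem}

The hypotheses of \cite[Theorem 1]{Z} give $\tau\ge24e\bar r>65\bar r$ and $2c\le2^{-\mu}$. Since $2^{\lfloor\kappa/2\rfloor+1}\ge\kappa+1$, Theorem~\ref{thm:gap} implies the bound $\frac{\nu'}{1-\gamma}(\kappa+1)^{-\mu}$ stated there.

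\section{Convergence Proof}\label{sec:proof}

Put $L=2^\mu\nu$ and $\theta=2L/\tau$. Assumption~\ref{as} gives $\tau\ge434\cdot2^\mu\nu'$, so $\theta<1/200$. With the choices of $\nu$ and $\beta$, this yields the only numerical facts that the lemmas need:
\begin{equation}\label{eq:num}
\theta\le\frac15,\qquad
\bar r\le\nu\Big(1-\frac\gamma2(1+3\theta)\Big),\qquad
2f(\kappa)\epsilon\le\frac L{(\kappa+1)^\mu}\le\nu .
\end{equation}
Call a policy $\pi$ \emph{good} if it is $\sigma$-regular and $\nm{Z^\pi}\le\theta$. The uniform policy is good.

\subsection{Key Idea: Altering One Agent at a Time}

Fix functions $Q_1,\dots,Q_n$ and a policy $\pi$. For a set of agents $B\ni i$, define the score vector $h_i(B,s)\in\mathbb R^{\cA_i}$ by
\[
h_i(B,s)(a_i)=\frac1n\sum_{j\in B}\E\,Q_j(s,a),
\]
where $a_k\sim\pi_k(s)$ for $k\in B\setminus\{i\}$, and $a_k=a_k^\circ$ for $k\notin B$. Thus $B$ is the set of agents that $i$ takes into account, and $h_i(\cN,s)$ is the untruncated score. If $\|\hat Q_j-Q_j\|_\infty\le\epsilon$ for all $j$, then \eqref{eq:update} reads
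\begin{equation}\label{eq:score}
\pi_i'(s)=\sm\Big(\frac{h_i(\nik,s^{(i)})+\xi_i(s)}\tau\Big),\qquad
\osc\xi_i(s)\le\frac{2f(\kappa)\epsilon}n.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\pi$ be good and $\nm{Z^Q}\le\nu$. Suppose that $(B,s)$ and $(B',s')$ differ only at agent $l$, that is, $B\setminus\{l\}=B'\setminus\{l\}$ and $s_k=s'_k$ for $k\ne l$. Then for $i\in B\cap B'$,
\[
\osc\big(h_i(B,s)-h_i(B',s')\big)\le\frac{6L}{n\,w_{il}}.
\]
\end{lemma}

\begin{proof}
Let $Y=Z^Q(I+Z^\pi)$, so that $\nm Y\le\frac65\nu$. Let $g_j,g_j'\in\mathbb R^{\cA_i}$ be the expectations of $Q_j$ in the two configurations. Each has oscillation at most $Z^Q_{ji}\le Y_{ji}$. For fixed $a_i$, the two laws of $(s_k,a_k)$ are within $(I+Z^\pi)_{kl}$ in total variation, so \eqref{eq:prod} gives $\|g_j-g_j'\|_\infty\le Y_{jl}$. Hence, by \eqref{eq:w},
\[
w_{il}\osc(g_j-g_j')\le2w_{il}\min(Y_{ji},Y_{jl})\le2^{\mu+1}(w_{ji}Y_{ji}+w_{jl}Y_{jl}).
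\]
The right side sums over $j$ to at most $4\cdot2^\mu\nm Y$. If the term $j=l$ occurs in only one of the two scores, it contributes at most $w_{il}Y_{li}\le\nm Y$. The total is at most $5\cdot2^\mu\nm Y\le6L$, and we divide by $nw_{il}$.
\end{proof}

\subsection{Every Iterate Is Good}

\begin{lemma}\label{lem:update}
If $\pi$ is good and $\nm{Z^Q}\le\nu$, then the policy $\pi'$ in \eqref{eq:score} is good, and
\[
\TV\big(\pi_i'(s),\ \sm(h_i(\cN,s)/\tau)\big)\le\theta/(\kappa+1)^\mu\qquad\text{for all }i,s.
\]
\end{lemma}

\begin{proof}
We have $\osc h_i(\nik,s^{(i)})\le\frac1n\sum_jZ^Q_{ji}\le\nu/n$ and $\osc\xi_i(s)\le\nu/n$. So $\pi'$ is $\sigma$-regular.

For $l\notin\nik$ we have $Z^{\pi'}_{il}=0$. For $l\in\nik$ we have $w_{il}\le(\kappa+1)^\mu$, so Lemma~\ref{lem:key}, \eqref{eq:sm} and \eqref{eq:num} give
\[
Z^{\pi'}_{il}\le\frac1{4\tau}\Big(\frac{6L}{nw_{il}}+\frac{2L}{n(\kappa+1)^\mu}\Big)\le\frac\theta{nw_{il}}.
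\]
Every row and column has $n$ entries, so $\nm{Z^{\pi'}}\le\theta$.

Finally, pass from $(\nik,s^{(i)})$ to $(\cN,s)$ by restoring the agents $l\notin\nik$ one at a time. There are at most $n$ steps, and each has $w_{il}\ge(\kappa+1)^\mu$. By Lemma~\ref{lem:key}, the score changes by at most $6L/(\kappa+1)^\mu$ in oscillation. Removing $\xi_i(s)$ adds at most $L/(\kappa+1)^\mu$. Now apply \eqref{eq:sm} and $7L/(4\tau)\le\theta$.
\end{proof}

\begin{lemma}\label{lem:eval}
If $\zeta$ is good, its local $Q$-functions satisfy $\nm{Z^Q}\le\nu$.
\end{lemma}

\begin{proof}
Let $Z^V_{il}=D_l(V_i^\zeta)$. Apply \eqref{eq:prod} and \eqref{eq:ent} to \eqref{eq:bellman}. Since $n\tau\sigma=2\nu$, we get, entrywise,
\[
Z^Q\le\bar rI+\gamma Z^VC,\qquad Z^V\le Z^Q(I+Z^\zeta)+2\nu Z^\zeta .
\]
So the finite number $q=\nm{Z^Q}$ satisfies $q\le\bar r+\frac\gamma2\big((1+\theta)q+2\nu\theta\big)$. By \eqref{eq:num}, this implies $q-\nu\le\frac\gamma2(1+\theta)(q-\nu)$. Hence $q\le\nu$.
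\end{proof}

\subsection{From Updates to Values}

Call a run of LPI \emph{$(K,\alpha)$-faithful} if every update $\pi\mapsto\pi'$ of every round $m$ satisfies, for all $i$ and $s$,
\[
\sum_lD_l(Q^{\zeta^m})\le K,\qquad
\tau\sum_l\osc\log\pi_l'(s)\le2K,\qquad
\TV\big(\pi_i'(s),\sm(h_i(\cN,s)/\tau)\big)\le\alpha.
\]
Here $h_i$ is formed from $\pi$ and the true functions $Q_j^{\zeta^m}$. The next lemma uses neither the graph nor \eqref{eq:num}.

\begin{lemma}\label{lem:value}
A $(K,\alpha)$-faithful run with $K\le\tau/2$ satisfies
\[
J(\zeta^*)-J(\zeta^M)\le\gamma^M\|V^{\zeta^0}-V^*\|_\infty+\frac\Delta{(1-\gamma)^2},
\qquad\Delta=K\,(2^{-p_{\max}}+4\alpha).
\]
\end{lemma}

\begin{proof}
Fix a round $m$ and a state $s$, and write $V=V^{\zeta^m}$, $Q=Q^{\zeta^m}$ and $\zeta=\zeta^{m+1}$. Let the product distribution $\pi^*$ attain the maximum in $\cT V(s)$. Each of its factors is optimal given the others, so
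\[
\pi_i^*=\sm\big(\E_{a_{-i}\sim\pi^*_{-i}}Q(s,\cdot,a_{-i})/\tau\big).
\]
Let $e_p=\max_i\TV(\pi_i(s),\pi_i^*)$, where $\pi$ is the policy after $p$ updates. By \eqref{eq:prod}, the expectation above is within $Ke_p$ of $h_i(\cN,s)$ in the sup norm. So \eqref{eq:sm} gives
\[
e_{p+1}\le\alpha+\frac K{2\tau}e_p\le\alpha+\frac{e_p}4 .
\]
The final error is therefore $\bar e\le4^{-p_{\max}-1}+\frac43\alpha$. By \eqref{eq:prod} and \eqref{eq:ent},
\[
\cT V(s)-\cT^\zeta V(s)\le K\bar e+2K\bar e\le\Delta .
\]

This holds for every $s$, and $\cT V\ge V$, so $\cT^\zeta V-V\ge-\Delta$. With $P^\zeta$ the state transition matrix under $\zeta$, it follows that
\[
V^\zeta=\cT^\zeta V+\sum_{t\ge1}(\gamma P^\zeta)^t(\cT^\zeta V-V)\ge\cT V-\frac\Delta{1-\gamma}.
\]
Hence $0\le V^*-V^\zeta\le\gamma\|V^*-V\|_\infty+\Delta/(1-\gamma)$. Iterate over $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

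Suppose that $\zeta^m$ is good, as $\zeta^0$ is. By Lemma~\ref{lem:eval}, Definition~\ref{def:exact} applies to it, so its evaluation is accurate with conditional probability at least $1-\delta/M$. In that case Lemma~\ref{lem:update} applies to each update of the round in turn, and $\zeta^{m+1}$ is good.

With probability at least $1-\delta$, this happens in all $M$ rounds. Since $\sum_lD_l(Q^{\zeta^m})\le\frac1n\sum_{j,l}Z^Q_{jl}\le\nu$, the run is then $(\nu,\theta(\kappa+1)^{-\mu})$-faithful. Assumption~\ref{as} gives $2^{-p_{\max}}\le\Gamma/3$, and $4(\kappa+1)^{-\mu}\le\Gamma$ by definition. So Lemma~\ref{lem:value} applies with $\Delta\le\nu(\frac13+\theta)\Gamma\le3\nu'\Gamma$, which is \eqref{eq:main}.\qed

\paragraph{Remark.} When $\nm C\le\frac12$, the same lemmas already give \cite[Theorem 1]{Z}. There $\tau\ge65\cdot2^\mu\nu'$, so \eqref{eq:num} holds with $\nu=1.1\nu'$, $\theta\le0.034$ and $\epsilon=0$. Run \eqref{eq:update} with $\hat Q_j=Q_j^{\zeta^m}$ and large $M,p_{\max}$. The claim follows because $4\nu\theta/(1-\gamma)\le0.75\nu'$.

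\section{Conclusion and Future Work}

The convergence of LPI follows from one estimate on the scores, one step of the Bellman equation, and the standard theory of approximate policy iteration. Our arguments use the normalization of \cite{Z}, in which rewards are averaged over agents while entropies are summed. It would be interesting to find an equally short analysis when entropies are averaged too, which corresponds to $\tau$ of order $1/n$.

\appendix

\section{Proof of Theorems~\ref{thm:rows} and \ref{thm:gap}: Row Sums Only}\label{app:rows}

Without column sums, we replace Lemmas~\ref{lem:key}--\ref{lem:eval} by the following lemma. Its proof makes the discount factor complex.

\begin{lemma}\label{lem:complex}
Let $\gamma<0.8$, let $R>1$ satisfy $Rc\le\frac12$, and let $d$ be an integer with $1\le d\le\lfloor\kappa/2\rfloor+1$. Consider a run whose evaluation errors are at most $\epsilon\ge0$, and put $K(t)=2.5\,(\bar r+2f(\kappa)\epsilon\,t^d)$. If $\tau\ge26K(R)$, then the run is $(K(1),R^{-d}/26)$-faithful.
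\end{lemma}

\begin{proof}
For $v\in\mathbb C^{\cA_i}$, let $v^\natural=v-v(a_i^\circ)\mathbf 1$. Write policies as $\pi_i(s)=\sm x_i(s)$ with $x_i=x_i^\natural$. For small complex $x$ and $q=\sm x$, extend entropy by
\[
H(q)=\log\sum_ae^{x(a)}-\sum_aq(a)x(a).
\]
Put $(E_\pi g)(s)=\sum_a\pi(a\mid s)g(s,a)$, and read the expectations in $h_i$ as weighted sums in the same way.

Keep the vectors $\xi_i(s)$ of \eqref{eq:score} from each update of the actual run. For complex $|z|<R$, repeat the run with the evaluation and update rules
\begin{align}
Q_j&=r_j+\gamma zP\big(E_\zeta Q_j+n\tau H(\zeta_j)\big)\quad\text{modulo constants},\label{eq:zQ}\\
\tau x_i'(s)&=\big(h_i(\nik,s^{(i)})+z^d\xi_i(s)\big)^\natural.\label{eq:zx}
\end{align}
Constants in $Q_j$ do not affect \eqref{eq:zx}, because the weights sum to one. At $z=1$ we recover the actual run. Let $y_i(s)=h_i(\cN,s)^\natural/\tau$ be the untruncated counterpart of $x_i'(s)$.

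\textbf{Step 1: The complex run is bounded.} Write $[g]=\sum_lD_l(g)$, using the sup norm for vector-valued $g$. This is a norm on functions modulo constants. Put $u=2f(\kappa)\epsilon|z|^d$ and $K=K(|z|)=2.5(\bar r+u)$. We show by induction that every policy in the run is holomorphic in $z$ and satisfies
\begin{equation}\label{eq:inv}
\sum_i\|x_i\|_\infty\le\frac K\tau\le\frac1{26},\qquad\max_i\,[x_i]\le0.1.
\end{equation}
The uniform policy has $x=0$ and satisfies \eqref{eq:inv}.

First we record what \eqref{eq:inv} implies. If $\|x\|_\infty\le b\le\frac1{26}$, then $\operatorname{Re}e^{x(a)}\ge|e^{x(a)}|\cos b$, so $\|\sm x\|_1\le1/\cos b\le e^{b^2}$. A product of such norms over distinct agents is therefore at most $e^{1/676}<1.01$. On the same ball, the derivative formula used for \eqref{eq:sm} shows that softmax is $2.1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Since $\mathrm dH=-\sum_ax(a)\,\mathrm dq(a)$, we get $[H(\pi_i)]\le0.21\|x_i\|_\infty$. Changing one factor of $\pi$ at a time gives
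\begin{equation}\label{eq:chain}
D_l(E_\pi g)\le1.01\Big(D_l(g)+2.1\sum_kD_k(g)D_l(x_k)\Big).
\end{equation}
The right side sums over $l$ to at most $1.25[g]$. The same bound \eqref{eq:chain} holds if some actions are held fixed, whatever their values.

Now consider an evaluation. The coupling proof of \eqref{eq:prod} allows complex $g$, and gives $[\gamma zPg]\le\gamma Rc\,[g]\le0.4[g]$. So $\gamma zPE_\zeta$ is a $\frac12$-contraction. Hence \eqref{eq:zQ} has a unique solution, given by a Neumann series and holomorphic in $z$. The average $\bar q=\frac1n\sum_j[Q_j]$ obeys $\bar q\le\bar r+\bar q/2+0.4\cdot0.21K$, so $\bar q+u\le0.97K$.

For an update, $\|z^d\xi_i^\natural\|_\infty\le u/n$. Therefore
\[
\tau\|x_i'\|_\infty\le\frac1n\Big(1.01\sum_jD_i(Q_j)+u\Big),\qquad
\tau[x_i']\le2\cdot1.25\,\bar q+2u\le2.5K.
\]
The first bound sums over $i$ to at most $1.01(\bar q+u)\le K$, and $2.5K<0.1\tau$. This proves \eqref{eq:inv}. The first bound also applies to $y_i$, so $\|x_i'-y_i\|_\infty\le\frac1{13}$.

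\textbf{Step 2: Truncation is invisible below order $d$.} Call a power series in $z$ \emph{rooted at $i$} if, for each $t<d$, its $z^t$ coefficient is a sum of terms, each depending only on $(s_X,a_X)$ for some set $X\ni i$ of diameter at most $2t$.

Attaching to $X$ a set $X'$ that meets it increases its diameter by at most that of $X'$. So sums and products of series rooted at $i$ are rooted at $i$. So are holomorphic functions of such series: expand about the $z^0$ coefficients, which depend on agent $i$ alone.

Suppose inductively that each $x_k$ is rooted at $k$. Then so are $\pi_k$ and $H(\pi_k)$. The operator $E_\pi$ multiplies a term on $X$ by $\prod_{k\in X}\pi_k$ and sums over $a_X$. The operator $zP$ raises the order by one and the diameter by at most two. Both therefore preserve rootedness, and the Neumann series for \eqref{eq:zQ} shows that $Q_j$ is rooted at $j$.

Expand $y_i$ modulo $z^d$ in this way. A term of $Q_j$ on a set $X\not\ni i$ does not involve $a_i$, so $\natural$ removes it, both from $y_i$ and from $x_i'$. Every remaining term of the expansion lives on a set that contains $X$, hence $i$ and $j$, and has diameter at most $2(d-1)\le\kappa$. That set lies inside $\nik$, so the term appears unchanged in $x_i'$. Thus $x_i'\equiv y_i\pmod{z^d}$, and $x_i'$ is rooted at $i$. This completes the induction.

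\textbf{Step 3: The Schwarz lemma.} Each entry of $x_i'-y_i$ is holomorphic on $|z|<R$, is bounded by $\frac1{13}$, and vanishes to order at least $d$ at $0$. Its modulus at $z=1$ is therefore at most $R^{-d}/13$. By \eqref{eq:sm}, the third condition of faithfulness holds with $\alpha=R^{-d}/26$. The other two follow from $\bar q\le K$ and \eqref{eq:inv} at $z=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Take $R=2^\mu$ and $d=\lfloor\log_2(\kappa+1)\rfloor$. Then $1\le d\le\lfloor\kappa/2\rfloor+1$ and $\kappa/2+1\le2^d\le\kappa+1$. The choice of $\beta$ gives $2f(\kappa)\epsilon\le2^\mu\nu'/(\kappa+1)^\mu$. Hence $K(R)\le5\cdot2^\mu\nu'\le\tau/26$ and $K(1)\le5\nu'$. Also $4R^{-d}\le\Gamma$. Lemmas~\ref{lem:complex} and~\ref{lem:value} now apply with $\Delta\le5\nu'(\frac13+\frac1{26})\Gamma\le3\nu'\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Run \eqref{eq:update} with $\hat Q_j=Q_j^{\zeta^m}$. Then $\epsilon=0$, and the iterates are still $\kappa$-hop. Take $d=\lfloor\kappa/2\rfloor+1$ and $R=1/(2c)$, or let $R\to\infty$ if $c=0$. Apply Lemmas~\ref{lem:complex} and~\ref{lem:value} with $K=2.5\bar r$, and let $M,p_{\max}\to\infty$. A best $\kappa$-hop policy exists by compactness, and its gap is at most $0.4\bar r(2c)^d/(1-\gamma)^2$. Finally, $(1-\gamma)\nu'\ge(4-3\gamma)\bar r/4\ge0.4\bar r$.
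\end{proof}

\section{Proof of Proposition~\ref{prop:counter}: Two Counterexamples}\label{app:counter}

In both examples $\cS_i=\cA_i=\{0,1\}$, $r_i=s_i$, $\bar r=1$, and the transitions ignore the actions. We take $c=\frac14$, $\gamma\le\frac12$, $\tau=2000$, $\kappa=1$ and $c_{pe}=1$. Then $\nu'\le\frac53$, and the largest admissible exponent is $\mu=1$.

The uniform policy is optimal, so the right side of \eqref{eq:main} is at most $60$. Call $\hat Q_j=n\tau a_j$ the \emph{bad output}. If all agents receive it, each then plays $\sm(0,1)$, whose entropy is below $\log2-0.1$. The gap then exceeds $0.1n\tau\ge400$. It remains to show that an exact subroutine can return the bad output in the last round.

\textbf{Column sums.} Take $\gamma=\frac12$, so that $\nu=\nu'=\frac53$, and a star with center $1$ and nine leaves. The center's next state is a fair coin. Each leaf's next state is Bernoulli with mean $(1+s_1)/4$.

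Under the uniform policy, a leaf has $Q_j=s_j+s_1/8+\text{const}$. For a $\sigma$-regular policy, \eqref{eq:ent} and \eqref{eq:sm} give
\[
0\le n\tau\big(\log2-H(\zeta_j(s))\big)\le n\tau\sigma^2/4<0.01 .
\]
So $D_1(Q_j^\zeta)\ge0.1$ for every leaf, and $\nm{Z^{Q^\zeta}}\ge9\cdot2\cdot0.1>\nu$. No policy meets the condition of Definition~\ref{def:exact}. The subroutine that always returns the bad output is therefore exact, and \eqref{eq:main} fails with $M=1$.

\textbf{Very small discounts.} Take two adjacent agents, and let agent $i$'s next state be Bernoulli with mean $(1+s_{3-i})/4$. Then $\nm C=\frac12$, and we run LPI with $\beta=4$. The function $Q_i^\zeta$ is determined by $\zeta_i$ and does not depend on $a$.

Let $\zeta_i^\dagger(a_i\mid s)\propto\exp\big((1-s_i)a_i/(10\tau)\big)$. Under $\zeta_i^\dagger$, the regularized reward of agent $i$ is $(1+b)s_i+\text{const}$, with $b>0$ independent of $\gamma$. So $D_i(Q_i)\ge1$ and $D_{3-i}(Q_i)\ge(1+b)\gamma/4$. For small $\gamma$,
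\[
\nm{Z^Q}\ge1+(1+b)\gamma/2>\nu'=1+\gamma/2+O(\gamma^2).
\]

Let the subroutine give agent $i$ the bad output if $\zeta_i=\zeta_i^\dagger$, and $Q_i^\zeta+(1-s_i)a_i/(\beta+1)$ otherwise. It is accurate on every policy with $\nm{Z^{Q^\zeta}}\le\nu'$, so it is $(2\nu'/(n\tau),\nu',1)$-exact. But \eqref{eq:update} gives $\zeta^1=\zeta^\dagger$, so \eqref{eq:main} fails with $M=2$.\qed

\end{document}
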